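# A first-passage proof of the Talagrand inequality for β-heavy tailed random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chamakh, Gobet and Liu bounded the β-heavy tailed Orlicz norm of a sum of independent centered random vectors by the $L_1$ norm of the sum and the Orlicz norm of the largest summand. Their proof, like the later one of Adamczak and Kutek, rests on Talagrand's isoperimetric theory. We give a short self-contained proof, by induction on the number of summands, which cuts the sum once, at its first exit from a fixed ball. It covers every $\beta>1$ and every Banach space, and it gives an explicit constant. The same lemma yields Talagrand's inequality for α-exponential norms.

*MSC2020 subject classifications:* Primary 60E15; secondary 60B11, 46E30

*Keywords:* heavy tails; Orlicz norm; Talagrand inequality; Hoffmann-Jørgensen inequality; submultiplicative function

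## 1. Introduction

### 1.1. Concentration inequalities

A sum of independent heavy-tailed random variables can be large because a single term is large. Deviation bounds for such a sum therefore involve both its typical size and its largest term. Write $[M]:=\{1,\dots,M\}$. Given independent centered random variables $(Y_m)_{m\in[M]}$ in a Banach space $(B,\|\cdot\|_B)$, we set throughout

$$
S:=\sum_{m\in[M]}Y_m,\qquad Y^*:=\max_{m\in[M]}\|Y_m\|_B .
$$

As usual, random variables are strongly measurable and expectations are Bochner integrals.

### 1.2. Orlicz norm

By an Orlicz function we mean a continuous, non-decreasing, unbounded $\Psi:\mathbb R^+\to\mathbb R^+$ with $\Psi(0)=0$. It measures the size of a random variable through

$$
\|Y\|_\Psi:=\inf\big\{c>0:\ \mathbb E\,\Psi(\|Y\|_B/c)\le1\big\}.
$$

To treat tails of log-normal type, Chamakh, Gobet and Liu [CGL21] use

$$
\Psi^{\mathtt{HT}}_\beta(x):=e^{\xi_\beta(x)}-1,\qquad \xi_\beta(x):=(\ln(1+x))^\beta,\qquad \beta>1 .
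$$

### 1.3. The Talagrand inequality and its known proofs

The main result of that paper [CGL21, Theorem 2.1] is the inequality

$$
\|S\|_\Psi\le C_\Psi\big(\|S\|_{L_1(B)}+\|Y^*\|_\Psi\big) \tag{1.1}
$$

for $\Psi=\Psi_\beta^{\mathtt{HT}}$.

For $\Psi(x)=x^p$, inequality (1.1) goes back to Hoffmann-Jørgensen [HJ74]. Talagrand [Tal89] used isoperimetry in product spaces to find the optimal order of the constant in $p$, and to treat $\Psi_\alpha(x):=e^{x^\alpha}-1$ with $\alpha\in(0,1]$. Other approaches to the sharp $L_p$ bound appear in [KS91, KW92, HMS01]. Ziegler [Zie97] extended Hoffmann-Jørgensen's argument to functions satisfying $\Psi(2x)\le C\Psi(x)$ for large $x$, a condition that fails for $\Psi^{\mathtt{HT}}_\beta$.

We know of two proofs of (1.1) for $\Psi_\beta^{\mathtt{HT}}$.

- The proof in [CGL21] symmetrizes the sum and invokes Talagrand's isoperimetric "Basic Estimate" [Tal89, (2.5)]. It controls the sum of the largest order statistics of $(\|Y_m\|_B)_m$ by a weighted union bound, and then integrates the resulting tail estimate.
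- Adamczak and Kutek [AK23, Theorem 3.2] characterize all convex $\Psi$ satisfying (1.1). Their proof uses symmetrization and a variant of the Basic Estimate, derived from Talagrand's approximation by $q$ points and from concentration for convex functions.

### 1.4. Our contribution

We prove (1.1) for $\Psi_\beta^{\mathtt{HT}}$ using only independence, Jensen's inequality and one-variable calculus. No concentration theorem, symmetrization, order statistics or tail integration is needed. The reason is that $1+\Psi_\beta^{\mathtt{HT}}$ is submultiplicative up to a constant. If the sum is cut when it first leaves the ball of radius $1/2$, the bound on $\mathbb E\,\Psi(\|S\|_B)$ factorizes into a small term and the same quantity for a shorter sum.

The ingredients are classical. The first-passage decomposition is that of Kahane [Kah68] and Hoffmann-Jørgensen [HJ74], and (3.4) below is Doob's maximal inequality. Combining a first passage with the factorization of an exponential is a standard route to exponential moments; see [KW92, Chapter 1], and [Kue78, dA80] for related integrability results in Banach spaces. Submultiplicative weights come from Kruglov's moment criterion for infinitely divisible laws [Kru70]; see also [Sat99, Theorem 25.3]. Our contribution is to observe that these ideas suffice for the theorem of [CGL21], and to arrange them into a single induction.

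### 1.5. Outline

Section 2 states three elementary properties of $\Psi_\beta^{\mathtt{HT}}$ (Proposition 2.1), the main inequality (Theorem 2.1) and its α-exponential counterpart (Theorem 2.2). Section 3 contains the proofs, which use none of the results cited above.

## 2. Motivating example and main results

### 2.1. Orlicz norm and centering properties

We use two immediate facts.

(i) If $c>\|Y\|_\Psi$, then $\mathbb E\,\Psi(\|Y\|_B/c)\le1$, since $\Psi$ is non-decreasing.

(ii) If $Z$ is centered and $x\in B$, then $\|x\|_B=\|\mathbb E[x+Z]\|_B\le\mathbb E\|x+Z\|_B$.

### 2.2. Motivating example: exponential weights

For $\alpha\in(0,1]$, the function $x\mapsto x^\alpha$ is concave and vanishes at $0$, so it is subadditive. Hence

$$
1+\Psi_\alpha(x+y)\le\big(1+\Psi_\alpha(x)\big)\big(1+\Psi_\alpha(y)\big),\qquad x,y\ge0. \tag{2.1}
$$

Such a bound separates two independent parts of a sum without rescaling either of them, which is what an induction needs. The exponent $\xi_\beta$ is concave only outside a bounded interval. As the next proposition shows, this costs just a constant factor.

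### 2.3. $\Psi_\beta^{\mathtt{HT}}$-Orlicz norm: properties and inequalities

**Proposition 2.1.** *Let $\beta>1$, $\Psi:=\Psi_\beta^{\mathtt{HT}}$ and $D_\beta:=\exp\big(\beta(\beta-1)^{\beta-1}\big)$. Then:*

1. *$\Psi(1/2)\le1/2$.*
2. *$1+\Psi(1+x+y)\le D_\beta\,(1+\Psi(x))(1+\Psi(y))$ for all $x,y\ge0$.*
3. *$\Psi$ is convex.*

Convexity was already noted in [CGL21, Proposition 2.1]. All three items are proved in Section 3.3. The next statement is [CGL21, Theorem 2.1], with an explicit constant.

**Theorem 2.1** (Talagrand type inequality)**.** *Let $\beta>1$, and let $(Y_m)_{m\in[M]}$ be independent centered random variables in a Banach space $B$, each with finite $\Psi_\beta^{\mathtt{HT}}$-Orlicz norm. Then*

$$
\Bigg\|\sum_{m\in[M]}Y_m\Bigg\|_{\Psi_\beta^{\mathtt{HT}}}\le 12D_\beta\left(\Bigg\|\sum_{m\in[M]}Y_m\Bigg\|_{L_1(B)}+\Big\|\max_{m\in[M]}\|Y_m\|_B\Big\|_{\Psi_\beta^{\mathtt{HT}}}\right). \tag{2.2}
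$$

For $\beta=2$ the constant is $12e^2<89$. We have not tried to optimize it or its growth in $\beta$.

The argument also recovers [Tal89, Theorem 3]. This by-product is not needed for Theorem 2.1.

**Theorem 2.2** (The α-exponential case)**.** *For $\alpha\in(0,1]$ and independent centered $B$-valued random variables, (1.1) holds with $\Psi=\Psi_\alpha$ and $C_\Psi=24^{1/\alpha}$.*

## 3. Proofs

### 3.1. Proof of Theorem 2.1

#### 3.1.1. Preliminary result

**Lemma 3.1.** *Let $\Psi$ be an Orlicz function, and let $t,D>0$ satisfy*

$$
\Psi(t)\le\tfrac12,\qquad \Psi(t+x+y)\le D\,(1+\Psi(x))(1+\Psi(y))\quad\text{for all }x,y\ge0. \tag{3.1}
$$

*If $(Y_m)_{m\in[M]}$ are independent and centered, and*

$$
\frac1t\,\mathbb E\|S\|_B+\mathbb E\,\Psi(Y^*)\le\frac1{4D}, \tag{3.2}
$$

*then $\mathbb E\,\Psi(\|S\|_B)\le1$.*

**Proof.** We use induction on $M$. For $M=0$ we have $S=0$ and $Y^*=0$ by convention, and the claim is trivial. Let $M\ge1$. Put $S_0:=0$ and, for $k\in[M]$,

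$$
S_k:=\sum_{m\le k}Y_m,\qquad R_k:=\sum_{m>k}Y_m,\qquad A_k:=\Big\{\max_{0\le j<k}\|S_j\|_B\le t<\|S_k\|_B\Big\}.
$$

The events $A_k$ are disjoint. The event $A_k$ is determined by $(Y_1,\dots,Y_k)$, and this vector is independent of $R_k$.

▷ **After the exit.** Property (ii), applied conditionally on $R_k$, gives $\mathbb E\|R_k\|_B\le\mathbb E\|S\|_B$. Removing terms cannot increase $Y^*$. So the shorter family $(Y_m)_{m>k}$ also satisfies (3.2), and the induction hypothesis gives

$$
\mathbb E\big[1+\Psi(\|R_k\|_B)\big]\le2,\qquad k\in[M]. \tag{3.3}
$$

▷ **Probability of an exit.** Property (ii), applied conditionally on $(Y_1,\dots,Y_k)$, gives

$$
t\sum_{k\in[M]}\mathbb P(A_k)\le\sum_{k\in[M]}\mathbb E\big[\mathbf 1_{A_k}\|S_k\|_B\big]\le\sum_{k\in[M]}\mathbb E\big[\mathbf 1_{A_k}\|S\|_B\big]\le\mathbb E\|S\|_B. \tag{3.4}
$$

▷ **Factorization.** If no $A_k$ occurs, then $\|S\|_B\le t$. On $A_k$, the identity $S=S_{k-1}+Y_k+R_k$ gives $\|S\|_B\le t+\|Y_k\|_B+\|R_k\|_B$. Therefore

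$$
\begin{aligned}
\mathbb E\,\Psi(\|S\|_B)
&\overset{(a)}{\le}\frac12+D\sum_{k\in[M]}\mathbb E\Big[\mathbf 1_{A_k}\big(1+\Psi(\|Y_k\|_B)\big)\Big]\;\mathbb E\big[1+\Psi(\|R_k\|_B)\big]\\
&\overset{(b)}{\le}\frac12+2D\Bigg(\sum_{k\in[M]}\mathbb P(A_k)+\mathbb E\,\Psi(Y^*)\Bigg)\overset{(c)}{\le}1 .
\end{aligned}
$$

Step (a) uses (3.1) and independence. Step (b) uses (3.3), the bound $\|Y_k\|_B\le Y^*$ and the disjointness of the $A_k$. Step (c) uses (3.4) and (3.2). □

#### 3.1.2. Completion of the proof of Theorem 2.1

By items 1 and 2 of Proposition 2.1, the increasing function $\Psi:=\Psi_\beta^{\mathtt{HT}}$ satisfies (3.1) with $t=1/2$ and $D=D_\beta$. Let $K:=12D_\beta$, and take any $c>\mathbb E\|S\|_B+\|Y^*\|_\Psi$. Convexity and $\Psi(0)=0$ give $\Psi(x/K)\le\Psi(x)/K$. Together with property (i), this yields

$$
\frac{2\,\mathbb E\|S\|_B}{Kc}+\mathbb E\,\Psi\Big(\frac{Y^*}{Kc}\Big)\le\frac2K+\frac1K=\frac1{4D_\beta}.
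$$

Lemma 3.1 thus applies to the variables $Y_m/(Kc)$, and shows that $\|S\|_\Psi\le Kc$. Taking the infimum over $c$ proves (2.2). □

### 3.2. Proof of Theorem 2.2

Let $t:=3^{-1/\alpha}$, so that $1+\Psi_\alpha(t)=e^{1/3}<3/2$. By (2.1), condition (3.1) holds with $D=3/2$. Let $K:=24^{1/\alpha}$. Convexity of $v\mapsto e^v-1$ gives $\Psi_\alpha(x/K)\le\Psi_\alpha(x)/24$. For any $c>\mathbb E\|S\|_B+\|Y^*\|_{\Psi_\alpha}$, it follows that

$$
\frac{\mathbb E\|S\|_B}{tKc}+\mathbb E\,\Psi_\alpha\Big(\frac{Y^*}{Kc}\Big)\le8^{-1/\alpha}+\frac1{24}\le\frac16=\frac1{4D}.
$$

Lemma 3.1 gives $\|S\|_{\Psi_\alpha}\le Kc$, and we take the infimum over $c$. □

### 3.3. Proof of Proposition 2.1

Write $\xi:=\xi_\beta$ and $u:=\ln(1+x)$, so that $\xi'(x)=\beta u^{\beta-1}e^{-u}$.

*Item 1.* Since $\ln(3/2)<1$ and $\beta>1$, we have $\xi(1/2)\le\ln(3/2)$.

*Item 2.* The non-negative function $\xi'$ increases up to $x_0:=e^{\beta-1}-1$ and decreases afterwards. Its maximum $L:=\xi'(x_0)$ satisfies $(1+x_0)L=\beta(\beta-1)^{\beta-1}=\ln D_\beta$. For all $s,y\ge0$ we thus have

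$$
\xi'(y+s)\le\xi'(s)+L\,\mathbf 1_{s\le x_0}.
$$

Consequently,

$$
\xi(1+x+y)\le L+\xi(x+y)=L+\xi(y)+\int_0^x\xi'(y+s)\,\mathrm ds\le\xi(x)+\xi(y)+(1+x_0)L .
$$

Exponentiating gives the claim.

*Item 3.* For $x>0$ we have $\ln\Psi'(x)=\ln\beta+(\beta-1)\ln u+u^\beta-u$. The derivative of this expression in $u$ is $(\beta u^\beta+\beta-1-u)/u$. It is non-negative because, by Bernoulli's inequality,

$$
\beta u^\beta+\beta-1\ge u^\beta+\beta-1\ge\beta u\ge u .
$$

Hence $\Psi'$ is non-decreasing. □

## 4. Conclusion

The Talagrand inequality for β-heavy tails (Theorem 2.1) follows from one first-passage decomposition (Lemma 3.1) and elementary properties of $\Psi^{\mathtt{HT}}_\beta$, chiefly submultiplicativity (Proposition 2.1). The constant $12D_\beta$ can replace the unspecified Talagrand constant in the deviation bound of [CGL21, Corollary 2.3]. The method also covers α-exponential tails (Theorem 2.2). Since (3.1) forces at most exponential growth, it does not give the full characterization of [AK23], which includes some superexponential functions.
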